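\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{program}{Program}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\operatorname{Re}}

\title{Solving Min-Cost Generalized Flows with Quadratic Losses\\ Without Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rothschild gave a fully polynomial-time approximation scheme (FPTAS) for a simplified dynamic optimal power flow problem with quadratic losses. It requires strict feasibility, with a margin that is at most exponentially small. We give two deterministic algorithms in the bit model that need no margin.

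The first assumes that every line has positive marginal gain at its capacity, as Rothschild's analysis does. On every feasible instance it computes an exactly optimal solution to $t$ binary digits, in time polynomial in $t$ and the input length. On an infeasible instance it does the same for a cheapest solution among those that leave the least energy unserved. The second needs no such assumption. If a rational feasible flow exists, with surplus permitted at the nodes, it finds one of cost at most $(1+\varepsilon)\OPT$. Its time is polynomial in the input length, $\log(1/\varepsilon)$ and the length of the shortest such flow. It is therefore an FPTAS on every class of instances that has an FPTAS with rational output.

Our main tool is an error bound for lossy flows whose constant does not depend on the demands. We also show that the assumption of the first result cannot be dropped unless sums of square roots can be compared in polynomial time, and that some feasible instances have no solution expressible by square roots.
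\end{abstract}

\section{Introduction}

A power grid loses part of the electricity that it carries. If the losses are quadratic and the operator can route power freely, planning production over time becomes a min-cost generalized flow problem. Rothschild \cite[Theorem 3]{Rot} gave an FPTAS for this problem under two hypotheses. The instance must be strictly feasible, and $\log(1/b^{(0)})$ must be polynomial in the input length, where $b^{(0)}$ is the largest margin by which all inequalities of his convex formulation can hold at once. His running time bound also needs $2r_eu_e<1$ on every line $e$, where $r_e$ is the loss coefficient and $u_e$ the capacity. He asks whether the dependence on the margin can be eliminated, and what can be done for instances that are not strictly feasible, on which his algorithm does not halt \cite[Section 6.2]{Rot}.

We give two answers, one for each of two forms of output. Throughout, $L$ is the input length and time is counted in bit operations.

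Our main contribution is Theorem~\ref{T:main}. \emph{Every} instance with $2r_eu_e<1$ on all lines has a best solution that can be computed to within $2^{-t}$ in time $\poly(L,t)$. For a feasible instance, a best solution is an exactly feasible and exactly optimal one. For an infeasible instance it minimizes the unserved energy first and the cost second. The solution does not depend on $t$. It is delivered as a vector of real numbers whose digits are produced on request, and a finite truncation of it need not be feasible.

Theorem~\ref{T:rational} gives a finite output. It finds an exactly feasible rational flow of cost at most $(1+\varepsilon)\OPT$ whenever a rational feasible flow exists, in time polynomial in $L$, $\log(1/\varepsilon)$ and the length of the shortest such flow. Surplus at the nodes is permitted here, as in Rothschild's convex formulation. This contains his theorem, and replaces its hypotheses by a condition that is necessary as well as sufficient.

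We prove both results for lossy networks with concave polynomial gains and convex nondecreasing polynomial costs on all arcs, provided that production has positive marginal cost. Section~\ref{S:alg} develops the algorithms, and Section~\ref{S:sens} proves the error bounds on which the first one rests. Section~\ref{S:limits} examines the remaining restrictions.

\subsection{Background}

V\'egh \cite{Veg} gave a combinatorial polynomial-time algorithm for generalized flows with concave gains. Jiang, Li, Sidford and Zhang \cite{JLSZ} recently obtained a faster randomized algorithm that also allows convex arc costs. Neither needs a margin, but both return a flow that may violate the demands by a tolerance $\delta$, in time polynomial in $\log(1/\delta)$. For feasible grids with $2r_eu_e<1$, the optimal \emph{value} can be approximated by combining such an algorithm with the sensitivity bound of \cite[Section 3.2]{Rot}. These guarantees do not say that the returned flow is near any feasible flow. This is the distinction between weak and strong approximation drawn by Etessami and Yannakakis \cite{EY}. Our notion of computing a real vector is the standard one \cite{Ko}.

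Passing from a small violation to a small distance requires an error bound. Hoffman \cite{Hof} proved one for linear systems. For convex quadratic systems without strict feasibility, Wang and Pang \cite{WP} proved a H\"older bound whose exponent can be exponentially small in the size of the system. For grids with $2r_eu_e<1$ we obtain the exponent $1/2$, with a constant of polynomial bit length.

Our second algorithm is a form of facial reduction \cite{BW}, combined with rounding by continued fractions \cite{GLS}. V\'egh \cite[Section 8]{Veg} also rounds approximate flows to exact ones, for programs that are known to have a rational optimum.

\subsection{Problem statements}

The following is Problem 4 of \cite{Rot}. All data are rational.

\begin{problem}[Simplified dynamic optimal power flow]\label{P:grid}
Given: an undirected graph of buses and lines, and a time horizon divided into periods of lengths $T_1,\dots,T_k>0$. Each bus has a nonnegative demand that is constant on each period. Line $e$ can be used in one direction at a time. It accepts power at a rate $x\in[0,u_e]$ and delivers $x-r_ex^2$, where $r_e\ge0$ and $2r_eu_e\le1$. A bus may have a generator with a limit on either its production rate or its cumulative production. Its marginal cost is a positive, nondecreasing, piecewise constant function of the limited quantity.

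Task: find piecewise continuous production rates and line flows that balance the demand at every bus and every time, at minimum total cost.
\end{problem}

To treat all instances alike, we allow any part of any demand to go unserved. A \emph{best solution} has the least total unserved energy and, subject to that, the least cost. On a feasible instance the best solutions are the optimal solutions.

Our algorithms work on the following program. It is a version of Program 4 of \cite{Rot} with polynomial data.

\begin{program}[Min-cost concave generalized flow]\label{M:net}
Given: a loopless digraph $(V,A)$ with $n$ nodes and $m$ arcs, a source $s$ with no entering arcs, and demands $d_v\ge0$ for $v\ne s$. Each arc $a$ has a capacity $u_a$ and two polynomials $\gamma_a,c_a$, listed by their coefficients, with $\gamma_a(0)=c_a(0)=0$. On $[0,u_a]$ the gain $\gamma_a$ is concave and strictly increasing with $\gamma_a'\le1$, and the cost $c_a$ is convex and nondecreasing. Arcs leaving $s$ have $c_a'(0)>0$.

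Task: minimize $c(x)=\sum_a c_a(x_a)$ over $x\in X=\prod_a[0,u_a]$ subject to
\[
 e_v(x):=\sum_{a\text{ enters }v}\gamma_a(x_a)-\sum_{a\text{ leaves }v}x_a-d_v\ \ge\ 0\qquad(v\ne s).
\]
\end{program}

We call an instance a \emph{network} and a point of $X$ a \emph{flow}. The set of feasible flows is $\F$, and the \emph{violation} of a flow is
\[
 \nu(x)=\sum_{v\ne s}\max\{0,-e_v(x)\}.
\]
A \emph{$\delta$-solution} of a feasible network is a flow with $\nu(x)\le\delta$ and $c(x)\le\OPT+\delta$. Distances are in the maximum norm unless stated otherwise.

An arc is \emph{linear} if $\gamma_a$ is linear, and \emph{flat} if $\gamma_a'(u_a)=0$. Let $h$ be the number of flat arcs, and let $D$ be the largest degree of the polynomials, taken to be at least $2$. Fix an integer $W\ge\max\{6,m+n\}$ such that
\begin{itemize}
\item all numerators and denominators of coefficients are at most $W$ in absolute value;
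\item $u_a\le W$, and $c_a'\le W$ on $[0,u_a]$;
\item $\gamma_a'(u_a)\ge1/W$ unless $a$ is flat.
\end{itemize}
We can take $\log W=\poly(L)$. Note that $0\le c\le W^3$ on $X$.

\section{Algorithm development}\label{S:alg}

\subsection{Reducing to a convex program}

The reduction follows \cite[Section 2.1]{Rot}. We include it because we need a quantitative form of it, and because we allow unserved demand.

We measure flow in energy. Create a node $(v,i)$ for each bus $v$ and period $i$, with $T_i$ times the demand of the bus. In period $i$, line $e$ gives two opposite arcs of capacity $T_iu_e$, gain $x-r_ex^2/T_i$ and cost zero. They are flat exactly when $2r_eu_e=1$.

All other arcs are lossless. Consider a piece of a marginal cost function, of length $\ell$ and value $\psi$. For a rate-limited generator at $v$, it gives an arc from $s$ to each $(v,i)$ with capacity $T_i\ell$ and cost $\psi x$. For a cumulative generator, it gives an arc of capacity $\ell$ and cost $\psi x$ from $s$ to a node representing the generator. That node has demand zero and a free arc to each $(v,i)$, with the generator's limit as capacity.

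For any network $N$ and real $\sigma\ge0$, define $N(\sigma)$ as follows. Add a node $w$ of demand zero, a lossless arc $sw$ of capacity $\sigma$ and cost $x$, and a free lossless arc $wv$ of capacity $d_v$ whenever $d_v>0$. The flow on $wv$ stands for unserved demand. With $B=\sum_vd_v$, the network $N(B)$ is feasible. Let $\sigma^*$ be the least $\sigma$ for which $N(\sigma)$ is feasible. It may be irrational, and it is zero exactly when $N$ is feasible.

\begin{lemma}\label{L:surplus}
For every feasible flow $x$ of a network there is a flow $x'\le x$ with acyclic support such that $e_v(x')=0$ for all $v\ne s$ and
\[
 c(x')\le c(x)-\frac1W\sum_{v\ne s}e_v(x).
\]
\end{lemma}

\begin{proof}
While the support contains a directed cycle, subtract the smallest flow on the cycle from all its arcs. Since $\gamma_a'\le1$, no $e_v$ decreases. Then visit the nodes $v\ne s$ in reverse topological order. At $v$, lower the flows on the entering arcs one after another until $e_v=0$. This is possible because $d_v\ge0$, and it only creates surplus at nodes not yet visited.

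The total flow leaving $s$ equals $\sum_vd_v+\sum_ve_v(x)+\sum_a(x_a-\gamma_a(x_a))$. The last sum is nondecreasing in $x$, so this total has dropped by at least $\sum_ve_v(x)$. Arcs leaving $s$ have marginal cost at least $1/W$, and no other cost has increased.
\end{proof}

For quadratic gains this procedure takes at most one square root per node.

\begin{proposition}\label{Pr:reduction}
Let $N$ be the network of an instance of Problem~\ref{P:grid}. The instance is feasible if and only if $N$ is, and then their optimal costs agree. The least unserved energy is $\sigma^*$. An optimal flow of $N(\sigma^*)$ becomes a best solution when opposite flows on each line are cancelled and energies are divided by the period lengths.
\end{proposition}

\begin{proof}
Take a solution with unserved energy $\sigma$ and cost $C$. Integrate it over each period, and fill the cost pieces in order. By Jensen's inequality this gives a feasible flow of $N(\sigma)$ of cost at most $C+\sigma$.

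Conversely, take a flow $x$ of $N(\sigma)$ with all $e_v=0$ that uses no line in both directions in one period. Dividing by the period lengths gives a solution with unserved energy $x_{sw}$ and cost at most $c(x)-x_{sw}$. Every feasible flow of $N(\sigma^*)$ has $x_{sw}=\sigma^*$. By Lemma~\ref{L:surplus}, the least unserved energy is therefore $\sigma^*$, and the best cost is the optimum of $N(\sigma^*)$ minus $\sigma^*$.

Finally, cancelling opposite flows preserves feasibility and cost. An optimal flow thus stays optimal, and Lemma~\ref{L:surplus} shows that it has all $e_v=0$.
\end{proof}

We will use two further tools. The first is the ellipsoid method \cite[Chapters 4 and 6]{GLS}, run in the affine hull of a polytope.

\begin{fact}\label{F:ellipsoid}
Let $P\subseteq X$ be a nonempty rational polytope. Let $f$ be convex on $X$ and given by a formula in the $x_a$, $c(x)$ and $e_v(x)$ that uses sums, rational multiples and maxima. For rational $\delta>0$, a rational $x\in P$ with $f(x)\le\min_Pf+\delta$ can be found in time polynomial in the encoding lengths of the network, $P$, $f$ and $\delta$.
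\end{fact}

If $\delta\le1$ and $P$ contains a feasible flow $\bar x$, then taking $f=c+(W^3+1)\nu/\delta$ gives an $x\in P$ with
\begin{equation}\label{E:penalty}
 c(x)\le c(\bar x)+\delta\qquad\text{and}\qquad\nu(x)\le\delta .
\end{equation}

The second tool is a lower bound on curvature.

\begin{lemma}\label{L:curve}
Let $f$ be $\gamma_a$ or $-c_a$, and suppose that $f$ is not linear. For $x,y\in[0,u_a]$,
\[
 f\Big(\frac{x+y}2\Big)-\frac{f(x)+f(y)}2\ \ge\ \Big(\frac{|x-y|}{W^2}\Big)^D .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the left side, $z=|x-y|$ and $l=\deg f\ge2$. Between $x$ and $y$, the difference of $f$ and its chord is concave and nonnegative, hence at most $2\beta$. Its $l$-th finite difference with step $z/l$ is therefore at most $2^l\beta$ in absolute value. The leading coefficient of $f$ shows that this absolute value is at least $l!\,(z/l)^l/W\ge(z/3)^l/W$. So $\beta\ge(z/6)^l/W\ge(z/W^2)^l\ge(z/W^2)^D$.
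\end{proof}

\subsection{Computing an exact optimum}

The following error bounds are proved in Section~\ref{S:sens}.

\begin{theorem}\label{T:error}
Consider a feasible network, in which the demands and capacities may be real numbers. Put $\theta=D^{-(h+1)}$ and let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] Every flow with $\nu(x)\le\delta$ is within $W^{3n+2}\delta^{\theta}$ of a feasible flow.
\item[(b)] Every $\delta$-solution is within $W^{C(m+n)}\delta^{\theta/D}$ of an optimal flow, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

In this subsection $m,n,W$ refer to $N(B+1)$, so that they serve for every $N(\sigma)$ with $\sigma\le B+1$.

We first approximate $\sigma^*$. In $N(B)$, minimize $x_{sw}+(B+1)\nu(x)/\delta$ to within $\delta$. The result has $x_{sw}\le\sigma^*+\delta$ and $\nu(x)\le\delta$. By Theorem~\ref{T:error}(a),
\begin{equation}\label{E:sigma}
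 x_{sw}-\delta\ \le\ \sigma^*\ \le\ x_{sw}+W^{3n+2}\delta^\theta .
\end{equation}

Optimal flows need not be unique. To make the approximations converge, we search for each one near its predecessor.

\begin{algo}[Digits of an optimal flow]\label{A:digits}
For $j=1,2,\dots$:
\begin{enumerate}
\item Let $\delta_j\le2^{-j-2}$ be the largest power of two with $W^{C(m+n)}(2\delta_j)^{\theta/D}\le2^{-j-2}$.
\item Use \eqref{E:sigma} to find a rational $\sigma_j\in[\sigma^*,\sigma^*+\delta_j]$.
\item Let $P_j$ be the set of flows of $N(\sigma_j)$ within $2^{-(j-1)}$ of $x^{j-1}$. For $j=1$, take all flows.
\item Find $y\in P_j$ that minimizes $c+(W^3+1)\nu/\delta_j$ to within $\delta_j$.
\item Obtain $x^j$ by rounding the entries of $y$ down to multiples of $2^{-j-1}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{Pr:digits}
For every network $N$, the iterates converge to an optimal flow $x^*$ of $N(\sigma^*)$, and $\|x^j-x^*\|_\infty\le2^{2-j}$. The iterate $x^j$ is computed in time $\poly(L,j,D^h)$.
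\end{proposition}

\begin{proof}
We show by induction that $P_j$ contains an optimal flow of $N(\sigma^*)$, and that $x^j$ is within $2^{-j}$ of one. The first claim holds for $j=1$. For larger $j$ it follows from the second claim for $j-1$, because $\sigma_j\ge\sigma^*$.

Given the first claim, \eqref{E:penalty} applies to $y$ with such an optimal flow as $\bar x$. Replace $y_{sw}$ by $\min\{y_{sw},\sigma^*\}$. This moves $y$ by at most $\delta_j$ and gives a $2\delta_j$-solution of $N(\sigma^*)$. By Theorem~\ref{T:error}(b), $y$ is within $2^{-j-1}$ of an optimal flow. Rounding adds at most $2^{-j-1}$, which proves the second claim.

By construction $\|x^{j+1}-x^j\|_\infty\le2^{1-j}$. The iterates thus converge at the stated rate, and the limit lies in the closed set of optimal flows. We have $\log(1/\delta_j)=O\big(D^{h+2}((m+n)\log W+j)\big)$. Step 2 needs at most $O(D^{h+1})$ times as many bits, and Step 5 keeps the description of $P_{j+1}$ short. Fact~\ref{F:ellipsoid} gives the running time.
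\end{proof}

\begin{theorem}\label{T:main}
There is a deterministic algorithm with the following property. Every instance of Problem~\ref{P:grid} with $2r_eu_e<1$ on all lines has a best solution $z^*$, constant on each period, such that for every $t$ the algorithm computes $z^*$ and its cost to within $2^{-t}$ in time $\poly(L,t)$. If the instance is feasible, then $z^*$ is exactly feasible and exactly optimal.
\end{theorem}

\begin{proof}
The network has $h=0$. Apply Proposition~\ref{Pr:digits} and then Proposition~\ref{Pr:reduction}. The map from flows to solutions and the cost are piecewise linear, with Lipschitz constants $2^{\poly(L)}$. So $j=t+\poly(L)$ suffices.
\end{proof}

\subsection{An FPTAS with rational output}

We now look for an exactly feasible rational flow. Flat arcs are allowed. Let $\Lambda$ be the least integer such that some feasible flow $x^\circ$ has rational entries with denominators at most $2^\Lambda$. Assume that $\Lambda$ exists, and for the moment that it is known. Any upper bound on it will serve equally well.

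Let $Z$ be the set of nonlinear arcs $a$ for which $x_a$ is constant on $\F$. For $Y\subseteq Z$, let $U(Y)$ be the set of nodes entered by a nonlinear arc outside $Y$, and put
\[
 P(Y)=\{x\in X:\ x_a=x_a^\circ\text{ for }a\in Y,\quad e_v(x)\ge0\text{ for }v\notin U(Y)\cup\{s\}\}.
\]
This is a rational polytope of encoding length $\poly(L,\Lambda)$, and it contains $\F$.

\begin{lemma}\label{L:dichotomy}
There is a number $\omega=2^{-\poly(L,\Lambda)}$, depending only on $L$ and $\Lambda$, such that for every $Y\subseteq Z$ one of the following holds.
\begin{enumerate}
\item[(A)] Some $y\in P(Y)$ has $e_v(y)\ge\omega$ for all $v\in U(Y)$.
\item[(B)] Some $a\in Z\setminus Y$ has $(|x_a-x_a^\circ|/W^2)^D\le n\,\nu(x)$ for all $x\in P(Y)$.
\end{enumerate}
Moreover, for each nonlinear $a\notin Z$, the range of $x_a$ on $\F$ has length at least $\omega$.
\end{lemma}

\begin{proof}
If $U(Y)$ is empty, then (A) holds. Otherwise let $\bar e_v\ge e_v$ be the linearization of $e_v$ at $x^\circ$, and put
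\[
 \mu=\max_{x\in P(Y)}\ \min_{v\in U(Y)}\bar e_v(x)\ \ge0 .
\]
This is the value of a linear program of encoding length $\poly(L,\Lambda)$.

Suppose that $\mu>0$. Then $\mu\ge2^{-\poly(L,\Lambda)}$. If $x$ attains $\mu$, Taylor's theorem gives
\[
 e_v(x^\circ+\tau(x-x^\circ))\ge\tau\mu-K\tau^2\qquad(v\in U(Y),\ 0\le\tau\le1),
\]
with $K=2^{\poly(L)}$. Taking $\tau=\min\{1,\mu/(2K)\}$ proves (A).

Suppose that $\mu=0$. By linear programming duality there is a probability vector $\lambda$ on $U(Y)$ with $\sum_v\lambda_v\bar e_v\le0$ on $P(Y)$. Hence
\[
 \sum_v\lambda_v\big(\bar e_v(x)-e_v(x)\big)\le\nu(x)\qquad(x\in P(Y)).
\]
Choose $v$ with $\lambda_v\ge1/n$ and a nonlinear arc $a\notin Y$ entering $v$. The difference $\bar e_v(x)-e_v(x)$ is at least the gap at $x_a$ between $\gamma_a$ and its tangent at $x_a^\circ$. By concavity, this gap is at least the midpoint gap of Lemma~\ref{L:curve} for $x_a$ and $x_a^\circ$. This gives the inequality in (B), and that inequality shows that $a\in Z$.

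For the last claim take $Y=Z$, so that (A) holds with some point $y$. Each $e_v$ changes by at most $\|x-x'\|_1$ between flows $x$ and $x'$, and $X$ has $\ell_1$-diameter at most $W^2$. Therefore
\[
 y+\omega W^{-2}(P(Z)-y)\subseteq\F .
\]
If $x_a$ is not constant on $\F$, it differs by at least $2^{-\poly(L,\Lambda)}$ on two vertices of $P(Z)$. The claim follows after decreasing $\omega$.
\end{proof}

If $B=0$, the zero flow is optimal. Otherwise $\OPT\ge B/W$, and we proceed as follows. We may assume that $\varepsilon<1$ is a power of two.

\begin{algo}[A feasible rational flow]\label{A:rational}
Put $\eta=\min\{\omega,4^{-\Lambda}\}/5$, $M=nW^{2D}\eta^{-D}$ and $Y=\emptyset$.
\begin{enumerate}
\item For each nonlinear $a\notin Y$, compute a lower bound on $\min_{P(Y)}(x_a+M\nu(x))$ and an upper bound on $\max_{P(Y)}(x_a-M\nu(x))$, each accurate to $\eta$. Let $I_a$ be the interval between them.
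\item If some $I_a$ has length at most $4\eta$, use continued fractions to find the number in $I_a$ with denominator at most $2^\Lambda$. Fix $x_a$ to it, add $a$ to $Y$, and return to Step 1.
\item Find $y\in P(Y)$ with $e_v(y)\ge\omega/2$ for all $v\in U(Y)$.
\item Put $\delta=\varepsilon\omega\min\{1,B\}/(3W^4)$ and $\tau=2\delta/\omega$. Find a $\delta$-solution $x\in P(Y)$ and return $(1-\tau)x+\tau y$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{T:rational}
There is a deterministic algorithm that, given $\varepsilon$ and a network with a rational feasible flow, returns a rational feasible flow of cost at most $(1+\varepsilon)\OPT$ in time $\poly(L,\Lambda,\log(1/\varepsilon))$. It does not need to be given $\Lambda$.
\end{theorem}

\begin{proof}
First let $\Lambda$ be known. We check that Algorithm~\ref{A:rational} maintains $Y\subseteq Z$ and fixes the correct values. The interval $I_a$ contains every value of $x_a$ on $\F$. If its length is at most $4\eta<\omega$, then $a\in Z$ by Lemma~\ref{L:dichotomy}. Since $4\eta<4^{-\Lambda}$, the only number in it with denominator at most $2^\Lambda$ is $x_a^\circ$.

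If (B) holds for an arc $a$, then for $x\in P(Y)$ and $z=|x_a-x_a^\circ|$ we have
\[
 z-M\nu(x)\le z-(z/\eta)^D\le\eta .
\]
So $I_a$ has length at most $4\eta$. Hence (A) holds when Step 3 is reached, which happens after at most $m$ returns to Step 1. Fact~\ref{F:ellipsoid} and \eqref{E:penalty} implement all minimizations.

The output lies in $P(Y)$. By concavity it has $e_v\ge-\delta+\tau\omega/2=0$ on $U(Y)$, so it is feasible. Its cost is at most
\[
 \OPT+\delta+\tau W^3\le\OPT+\varepsilon B/W\le(1+\varepsilon)\OPT .
\]

If $\Lambda$ is unknown, try the values $1,2,4,\dots$, and abandon any run that fails or exceeds its time bound. Stop when a run returns a flow that passes an exact feasibility test. This happens at the latest when the trial value reaches or exceeds $\Lambda$. The denominators of that flow give a true upper bound on $\Lambda$ of polynomial size. Run the algorithm once more with this bound.
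\end{proof}

\begin{corollary}\label{C:iff}
A class of feasible networks has an FPTAS that outputs rational feasible flows if and only if $\Lambda$ exists and is polynomially bounded on the class.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{T:rational}. For the other, an FPTAS with $\varepsilon=1/2$ writes down a feasible flow in polynomial time.
\end{proof}

A point that satisfies all inequalities with margin $b^{(0)}>0$ stays feasible when rounded to $\poly(L)+\log(1/b^{(0)})$ binary digits. So Corollary~\ref{C:iff} applies to every class covered by \cite[Theorem 3]{Rot}. What it adds are the instances of margin zero that have short feasible flows. As in \cite{Rot}, removing the surplus from the output afterwards requires inverting the gains (Lemma~\ref{L:surplus}).

\section{Sensitivity analysis}\label{S:sens}

We now prove Theorem~\ref{T:error}. The idea is to compare a flow with the nearest feasible flow. Their difference can be much larger than the violation if it circulates on a cycle that loses almost nothing. We show that concavity forces such a cycle to lose more, the more it carries.

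\subsection{Distance to a feasible flow}

Consider a digraph in which each arc takes a positive \emph{intake} from its tail and gives a positive \emph{output} to its head. The ratio of output to intake is the gain of the arc, and the gain of a cycle is the product over its arcs. We use the following case of the decomposition theorem for generalized flows; see \cite{GPT}.

\begin{fact}\label{F:decomp}
If every directed cycle has gain less than $1$, then such a flow is a sum of at most $m+n$ nonnegative elementary flows with the same arc gains. Each starts at a node of positive net outflow, and injects at most that net outflow. It follows a simple path, possibly empty, and then either stops or enters a cycle that absorbs it. The cycle meets the path only in its last node.
\end{fact}

If an amount $y$ arrives at such a cycle, of gain $g$, then the first arc of the cycle has intake $y/(1-g)$ in the elementary flow.

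\begin{proof}[Proof of Theorem~\ref{T:error}(a)]
Let $x^\circ\in\F$ minimize $\|x-x^\circ\|_1$, and put $z_a=|x_a-x^\circ_a|$. We record the change from $x^\circ$ to $x$ in a digraph $R$. An arc $a=(i,j)$ with $z_a>0$ gives one arc of $R$:
\[
\begin{array}{c|c|c|c}
 &\text{direction}&\text{intake }I_a&\text{output }O_a\\ \hline
 x_a>x_a^\circ\ \text{(forward)}& i\to j& z_a&\gamma_a(x_a)-\gamma_a(x_a^\circ)\\
 x_a<x_a^\circ\ \text{(backward)}& j\to i&\gamma_a(x_a^\circ)-\gamma_a(x_a)& z_a
\end{array}
\]
Both amounts are positive, and the larger is $z_a$. Put $\beta_a=0$ if $a$ is linear, and $\beta_a=(z_a/W^2)^D$ otherwise. Since $\gamma_a$ is strictly increasing, Lemma~\ref{L:curve} gives
\begin{equation}\label{E:beta}
 2\beta_a<\min\{I_a,O_a\}.
\end{equation}

Suppose we move arc $a$ from $x_a^\circ$ towards $x_a$ by a fraction $\tau_a\le1/2$. By concavity, $\gamma_a$ then exceeds its chord by at least $2\tau_a\beta_a$. So a forward arc takes $\tau_aI_a$ and gives at least $\tau_a(O_a+2\beta_a)$. A backward arc takes at most $\tau_a(I_a-2\beta_a)$ and gives $\tau_aO_a$. By the choice of $x^\circ$, no nonzero combination of such moves is feasible.

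\emph{Net outflows are small.} The tail $v$ of an arc of $R$ is not $s$ and has $e_v(x^\circ)=0$, since otherwise a small move on that arc alone would be feasible. Its net outflow in $R$ is therefore $e_v(x^\circ)-e_v(x)\le\delta$.

\emph{Cycles lose flow.} Consider a directed cycle of $R$, of gain $g$. Under small moves, each of its arcs has gain at least $(O_a/I_a)(1+2\beta_a/z_a)$. If the product of these numbers were at least $1$, we could choose small positive fractions around the cycle so that every node receives at least what it gives up. This move would be feasible. Hence $g(1+2\beta_a/z_a)<1$ for each arc $a$ of the cycle. In particular $g<1$. Using $2\beta_a\le z_a$, we get
\begin{equation}\label{E:cycle}
 1-g\ \ge\ \beta_a/z_a\ =\ z_a^{D-1}W^{-2D}\qquad\text{for each nonlinear arc $a$ of the cycle.}
\end{equation}
If all arcs of the cycle are linear, then $g$ is a fraction with denominator at most $W^n$, and so $1-g\ge W^{-n}$.

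\emph{Elementary flows are small.} Apply Fact~\ref{F:decomp} to $R$, and follow one elementary flow. It starts with an amount at most $\delta$. A forward arc, or a backward arc that is not flat, turns an intake $y$ into an output at most $Wy$. On a flat backward arc the elementary flow has intake $y=\tau I_a$ and output $\tau z_a$ for some $\tau\le1$. By \eqref{E:beta} we have $y\ge\tau\beta_a\ge(\tau z_a/W^2)^D$. So the output is at most $W^2y^{1/D}$.

Now let an amount $y$ arrive at the cycle, and put $\Delta=y/(1-g)$. If all arcs of the cycle are linear, then $\Delta\le W^ny$. Otherwise let $a$ be its first nonlinear arc. The earlier arcs of the cycle have gain at least $1/W$, so $z_a\ge I_a\ge\Delta W^{-(n-1)}$. By \eqref{E:cycle},
\[
 y\ \ge\ \Delta\,z_a^{D-1}W^{-2D}\ \ge\ \big(\Delta/W^{n+1}\big)^D .
\]
Thus $\Delta\le W^{n+1}y^{1/D}$.

The elementary flow uses at most $n$ arcs, of which at most $h$ are flat, and it enters at most one cycle. As $\delta\le1$, all its intakes and outputs are at most $W^{2n}W^{n+1}\delta^\theta$. There are at most $m+n\le W$ elementary flows, so $z_a\le W^{3n+2}\delta^\theta$ for all $a$.
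\end{proof}

The exponent cannot be improved for $D=2$. The following example uses the familiar device of repeated squaring.

\begin{example}\label{Ex:sharp}
Join $s$ to $v$ by a lossless arc of capacity $1/2$. Join $v$ to $w_0$ by two parallel arcs of gain $x-x^2$ and capacity $3/8$. Continue with a path $w_0,\dots,w_h$ of flat arcs of gain $x-x^2$ and capacity $1/2$. Add lossless arcs from $s$, of capacity $1/8$ to $w_0$ and $1/4$ to each other $w_i$. The only demand is $1/2$, at $w_h$.

Sending $1/4+z$ and $1/4-z$ on the parallel arcs makes $1/2-2z^2$ available at $w_0$. Each flat arc squares the shortfall from $1/2$. So every feasible flow has $z=0$, while a flow at distance $z$ can have violation $(2z^2)^{2^h}$.
\end{example}

Take $h=0$ and put a unit cost on one of the parallel arcs. Lowering the demand by $2z^2$ then lowers the optimum by at least $z$. So the linear bound on the optimal value in \cite[Section 3.2]{Rot} does not hold once lines have costs.

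\subsection{Distance to an optimal flow}

We need Hoffman's bound in the following form \cite[Theorem 10.5]{Sch}.

\begin{fact}\label{F:hoffman}
Let $H$ be an integer matrix with at most $m$ columns, whose subdeterminants are at most $\Delta\ge1$ in absolute value. Let $b$ be real and let $Hx\le b$ be solvable. A point that violates each inequality by at most $\eta$ is within $m\Delta\eta$ of a solution.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{T:error}(b)]
Let $x$ be a $\delta$-solution. By part (a) there is an $x^\circ\in\F$ within $\eta=W^{3n+2}\delta^\theta$ of $x$. It has $c(x^\circ)\le\OPT+\delta+mW\eta\le\OPT+W^2\eta$. Fix an optimal flow $x^*$, and let $\bar x=(x^\circ+x^*)/2\in\F$.

Call an arc \emph{curved} if its gain or its cost is nonlinear. For a curved arc $a$, put $\beta=(|x_a^\circ-x_a^*|/W^2)^D$. If the cost is nonlinear, Lemma~\ref{L:curve} gives
\[
 \OPT\le c(\bar x)\le\OPT+W^2\eta-\beta .
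\]
If the gain is nonlinear, then $e_v(\bar x)\ge\beta$ at the head $v$ of $a$, and Lemma~\ref{L:surplus} gives
\[
 \OPT+\beta/W\le c(\bar x)\le\OPT+W^2\eta .
\]
In both cases $|x_a^\circ-x_a^*|\le W^2(W^3\eta)^{1/D}\le W^{O(n)}\delta^{\theta/D}$.

Fix every curved arc to its value in $x^*$. The conditions $x\in\F$ and $c(x)\le\OPT$ become a solvable linear system in the other arcs, and all its solutions are optimal. The entries of $x^\circ$ on those arcs violate each inequality by at most $W^{O(n)}\delta^{\theta/D}$. Each column of the system has at most five nonzero entries: two for the nodes, one for the cost and two for the bounds. Scaling each variable by a product of two denominators makes these entries integers of absolute value at most $W^2$. By Hadamard's inequality the subdeterminants are at most $(3W^2)^m$. Fact~\ref{F:hoffman} completes the proof.
\end{proof}

\section{Limits to further extension}\label{S:limits}

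\subsection{Allowing flat lines}

The \emph{square-root sum problem} asks whether $\sum_{i=1}^l\sqrt{a_i}\ge K$ for given positive integers. No polynomial-time algorithm is known; see \cite{ABKM,Mei} for upper bounds. Equality forces every $a_i$ to be a square, so the strict version is equivalent. The use of this problem as a barrier to strong approximation follows \cite{EY}.

\begin{proposition}\label{Pr:hard}
The square-root sum problem reduces in polynomial time to each of the following tasks for Problem~\ref{P:grid}, even on trees with one period:
\begin{enumerate}
\item[(a)] deciding feasibility when $2r_eu_e<1$ on all lines;
\item[(b)] computing the cost of a best solution to within $1/8$ when $2r_eu_e=1$ is allowed.
\end{enumerate}
\end{proposition}

\begin{proof}
The period has length $1$, and all lines have $r_e=1$. Put $G=2(K+\sum_ia_i)$. Take a star whose lines have capacity $1/2-1/(4G)$. Leaf $i$ has no generator and has demand $1/4-a_i/(4G^2)$. Serving it requires sending $1/2-\sqrt{a_i}/(2G)$. A supply $S=l/2-K/(2G)>1/4$ at the centre exceeds the total requirement by
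\[
 \xi=\Big(\sum_i\sqrt{a_i}-K\Big)\Big/(2G).
\]
This proves (a).

The number $2G\xi$ is an algebraic integer of degree at most $2^l$, and its conjugates have absolute value at most $G$. So $\xi>0$ implies $\xi\ge(2G)^{-2^l}\ge2^{-2^h}$, where $h=l+\lceil\log_2\log_2(2G)\rceil$.

For (b), attach a path $w_0,\dots,w_h$ of lines of capacity $1/2$, with $w_h$ the centre. Its buses have no demand. The generator limits are $1/2$ at $w_0$, $1/4$ at the inner buses, and $S-1/4$ at the centre. The marginal cost is $1$ at $w_0$ and $1/(4(h+l))$ elsewhere, so the other generators together cost at most $1/8$.

If $w_0$ produces $1/2-z$, the most that can be made available at the centre is $S-z^{2^h}$. If $\xi>0$, all demands can be met with $z=1/2$, and the best cost is at most $1/8$. If $\xi\le0$, then any $z>0$ leaves some leaf short, and lowering $z$ lets us serve more. So a best solution has $z=0$ and costs at least $1/2$.
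\end{proof}

Part (a) is consistent with Theorem~\ref{T:main}. The algorithm approximates the unserved energy to any precision, but never decides whether it is zero.

\subsection{Writing solutions in closed form}

\begin{proposition}\label{Pr:cubic}
There is a feasible instance of Problem~\ref{P:grid} with $2r_eu_e=3/4$ on all lines whose network has exactly one feasible flow, and in this flow every line carries a cubic irrational. In particular, no feasible flow can be obtained from the input by arithmetic operations and square roots.
\end{proposition}

\begin{proof}
\emph{The grid.} Take one period of length $1$ and the complete bipartite graph with left buses $i\in\mathbb{Z}_7$ and right buses $j\in\mathbb{Z}_7$. Let $\mathbb{K}=\Q(\alpha)$ with $\alpha=\sqrt[3]2$. We will choose positive $p_i,q_j\in\mathbb{K}$ such that each $\rho_{ij}=p_i/q_j$ is irrational and close to $1/2$. We will also choose positive rationals $w_{ij}$ such that
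\begin{equation}\label{E:rational}
 \sum_jw_{ij}\rho_{ij}\in\Q\quad\text{for all }i,\qquad\sum_iw_{ij}\rho_{ij}^2\in\Q\quad\text{for all }j.
\end{equation}
Give line $ij$ the loss coefficient $1/w_{ij}$ and the capacity $3w_{ij}/8$. Sending $x_{ij}=w_{ij}(1-\rho_{ij})/2$ delivers $w_{ij}(1-\rho_{ij}^2)/4$, at marginal gain $\rho_{ij}$. Give each left bus no demand and a rate-limited generator of unit cost, whose limit is the total that it sends. Give each right bus the demand that it receives. By \eqref{E:rational} these data are rational.

The function $\sum_ip_ie_i+\sum_jq_je_j$ is a sum of terms that each depend on one arc. Its unique maximizer on $X$ has full production, the flows $x_{ij}$, and no flow from right to left. Its maximum is $0$. Since it is nonnegative on $\F$, no other flow is feasible. Each $x_{ij}$ lies in $\mathbb{K}\setminus\Q$ and so has degree three.

\emph{A linear system.} For complex numbers $\xi_{ij}$, consider the equations
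\begin{equation}\label{E:T}
 \sum_jt_{ij}(\xi_{ij}-1)=0\quad\text{for all }i,\qquad\sum_it_{ij}(\xi_{ij}^2-1)=0\quad\text{for all }j,
\end{equation}
in real unknowns $t_{ij}$. Let $\zeta$ be a primitive seventh root of unity. At $\xi_{ij}=4\zeta^{i-j}$ there is the positive solution $t_{ij}=8+4\re\zeta^{i-j}+\re\zeta^{2(i-j)}$.

At this point the left sides of \eqref{E:T} define a surjective map $\R^{49}\to\CC^{14}$. To see this, suppose that complex numbers $\lambda_i,\mu_j$ satisfy
\[
 \re\big[\lambda_i(4\zeta^{i-j}-1)\big]=\re\big[\mu_j(16\zeta^{2(i-j)}-1)\big]\qquad\text{for all }i,j.
\]
As a function of $i$, the right side has only the Fourier frequencies $0,\pm2$. Taking Fourier coefficients in $j$ shows that the same holds for $\lambda_i\zeta^i$ and for $\re\lambda_i$. So $\lambda$ has only the frequencies $1,-1,-3$, and $\re\lambda$ has only $\pm1,\pm3$. These differ from $0,\pm2$ modulo $7$, so $\re\lambda=0$. Hence $\lambda_i=\kappa\zeta^i-\bar\kappa\zeta^{-i}$ for some $\kappa\in\CC$.

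The left side is now $4\re[\kappa\zeta^{2i-j}]-4\re[\kappa\zeta^j]$. Comparing frequency $2$ in $i$ gives $\mu_j=\kappa\zeta^j/4$. Comparing frequency $0$ then gives $\re[\kappa\zeta^j]=0$ for all $j$. So $\kappa=0$, and $\lambda=\mu=0$. This proves surjectivity. It follows that \eqref{E:T} has a positive solution for all $\xi$ sufficiently near this point.

\emph{Choosing the data.} Let $y\mapsto y'$ be a nonreal embedding of $\mathbb{K}$. The pairs $(y,y')$ are dense in $\R\times\CC$, and $y=y'$ exactly when $y\in\Q$. Choose $(p_i,p_i')$ near $(1,4\zeta^i)$ and $(q_j,q_j')$ near $(2,2\zeta^j)$. Then $\xi_{ij}=\rho_{ij}'/\rho_{ij}$ is near $4\zeta^{i-j}$, so $\rho_{ij}$ is irrational. Take a positive solution of \eqref{E:T} and put $w_{ij}=t_{ij}q_j/p_i^2$. Then
\[
 \sum_jw_{ij}(\rho_{ij}'-\rho_{ij})=0,\qquad\sum_iw_{ij}\big((\rho_{ij}')^2-\rho_{ij}^2\big)=0 .
\]
Each coefficient is a rational combination of $\alpha'-\alpha$ and $(\alpha')^2-\alpha^2$, which are linearly independent over $\R$. So this is a rational homogeneous system in $w$. It has a positive real solution and therefore a positive rational one, which satisfies \eqref{E:rational}.
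\end{proof}

\section{Discussion and future directions}

We have not optimized the polynomials, and we have not implemented the algorithms. Theorem~\ref{T:error} does not depend on how a $\delta$-solution is found. On feasible networks without flat arcs, the algorithms of \cite{Veg,JLSZ}, where they apply, therefore return a flow within $2^{-t}$ of an optimal one when run with $\poly(L,t)$ bits of accuracy.

Two questions remain open. The first is Rothschild's question whether $\log(1/b^{(0)})$ is polynomial on all strictly feasible instances. Theorem~\ref{T:main} holds either way. The second concerns instances that have many flat lines and are promised to be feasible. The reduction in Proposition~\ref{Pr:hard}(b) may produce infeasible instances, so it does not settle this case. Example~\ref{Ex:sharp} shows that an error bound alone will not settle it either.

\section{Summary}

When every line has positive marginal gain at its capacity, a best solution of the simplified dynamic optimal power flow problem can be computed to any precision in polynomial time, with no feasibility hypothesis. An FPTAS that outputs rational feasible flows, with surplus permitted, exists precisely on the classes that have such flows of polynomial length. Removing the condition on the lines from the first result would solve the square-root sum problem in polynomial time. Rational output is impossible on some feasible instances.

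\end{document}
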